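\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Al}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Xz}{\widetilde{X}_0}

\title{Short proofs of distance bounds for Poisson branching processes\\ and their diffusion limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the main results of Kammerer and Stummer on Hellinger integrals between two Galton-Watson processes with Poisson offspring and Poisson immigration. The exact values and the recursive bounds are read off from one telescoping identity. The diffusion limit is computed exactly, and the known lower and upper bounds for it turn out to be the two halves of the inequality $z^{\theta}\le 1-\theta+\theta z\le 1$ for $z,\theta\in\,]0,1]$. The limit theorem for the relative entropy follows in a few more lines.
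\end{abstract}

\section{Introduction}

Let $P_\Al$, $P_\Hy$ be equivalent probability measures on a countable set, and let $\lambda\in\,]0,1[$. Their \emph{Hellinger integral} and \emph{power divergence} of order $\lambda$ are
\[
H_\lambda(P_\Al\|P_\Hy):=\sum_\omega P_\Al(\omega)^\lambda P_\Hy(\omega)^{1-\lambda},
\qquad
I_\lambda(P_\Al\|P_\Hy):=\frac{1-H_\lambda(P_\Al\|P_\Hy)}{\lambda(1-\lambda)},
\]
and their \emph{relative entropy} is
\begin{equation}\label{entropy}
I(P_\Al\|P_\Hy):=E_\Al\Big[\log\frac{dP_\Al}{dP_\Hy}\Big]=\lim_{\lambda\nearrow1}I_\lambda(P_\Al\|P_\Hy).
\end{equation}
The last equality holds by monotone convergence, since $(1-e^{-\varepsilon y})/\varepsilon$ increases to $y$ as $\varepsilon\searrow0$. For the general theory see Liese and Vajda \cite{LV} and Jacod and Shiryaev \cite{JS}.

For Galton-Watson processes with immigration (GWI), Linkov and Lunyova \cite{LL} evaluated Hellinger integrals in the case of Poisson offspring and exactly one immigrant per generation. Kammerer and Stummer \cite{KS} treated Poisson offspring and Poisson immigration; a later journal account is \cite{KS20}. All our comparisons and theorem numbers refer to \cite{KS}. That paper has a basic theorem for finite time horizons and a limit theorem built on it. We prove both, together with their relative-entropy companions. Thus our goals are:
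\begin{enumerate}
\item[(G1)] the exact values and recursive bounds of $H_\lambda$, for every horizon and every type of criticality \cite[Theorem 2.2]{KS};
\item[(G2)] the bounds of $H_\lambda$ in the Feller diffusion limit \cite[Theorem 5.3]{KS};
\item[(G3)] the exact values and upper bounds of $I$, and its diffusion limit \cite[Theorems 6.1 and 6.6]{KS}.
\end{enumerate}

For (G1), Kammerer and Stummer sum out one generation at a time and estimate after each step. We keep their recursions and their idea of affine comparison, but replace the chain of estimates by a single identity. It gives the exact value, both bounds and the cutoff at $1$ at once. It also shows that one inequality stated as strict in \cite{KS} can be an equality at horizon $1$.

The larger saving is in (G2) and (G3). The proof of (G2) in \cite{KS} passes through an implicitly defined fixed point, two quadratic approximations of it, two linearized recursions with correction terms (Lemmas 4.1 and 4.4), the resulting closed-form bounds (Theorems 4.2 and 4.5), and a thirteen-part limit lemma (Lemma A.3). We use none of these. One Taylor expansion identifies the limit, and the inequality between arithmetic and geometric means (AM--GM) gives the bounds. This also proves that the limit exists, whereas the original argument controls only the lower and upper limits. In (G3), the long computation of $\lambda$-derivatives (Lemmas A.4 to A.6) is no longer needed.

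The tools are classical. The identity for (G1) is an exponential change of measure, in the spirit of the representations of Hellinger integrals as expectations in \cite{JS,LV}. Passing from iterated generating functions to a differential equation goes back to Feller \cite{Fe}; see also Kawazu and Watanabe \cite{KW} and Li \cite[Theorem 2.7]{Li}. Our error estimate is the usual one for Euler's method. The Riccati equation that arises, and its solution, are those of the bond price formula of Cox, Ingersoll and Ross \cite{CIR}. We know of no earlier derivation of the bounds (G2) along these lines.

Section \ref{sec2} settles (G1). Sections \ref{sec3} and \ref{sec4} state the results for (G2) and (G3), which are proved in the Appendix. No result of \cite{KS} is used, and its remaining results are not reproved here.

\section{Process setup and basic result}\label{sec2}

Let $\bullet$ stand for the hypothesis $\Hy$ or the alternative $\Al$. Write $\pi_r(y):=e^{-r}r^y/y!$ for $r\ge0$ and $y\in\mathbb N_0$, with $0^0:=1$. Under $P_\bullet$, the GWI with offspring mean $\beta_\bullet>0$ and immigration mean $\alpha_\bullet\ge 0$ is the Markov chain with
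\[
X_0=\omega_0\in\mathbb N,\qquad P_\bullet(X_k=y\mid X_{k-1}=x)=\pi_{f_\bullet(x)}(y),\qquad f_\bullet(x):=\alpha_\bullet+\beta_\bullet x .
\]
The law of $(X_1,\dots,X_n)$ is denoted by $P_{\bullet,n}$. As in \cite{KS}, the two parameter pairs are distinct, and $\alpha_\Al,\alpha_\Hy$ are either both positive or both zero. Put
\[
\gamma:=\alpha_\Hy\beta_\Al-\alpha_\Al\beta_\Hy,\qquad
\varphi:=f_\Al^{\lambda}f_\Hy^{1-\lambda},\qquad
f_\lambda(x):=\lambda f_\Al(x)+(1-\lambda)f_\Hy(x)=:\alpha_\lambda+\beta_\lambda x .
\]
In the notation of \cite{KS}, the case $\gamma=0$ is $\mathcal P_{\rm NI}\cup\mathcal P_{\rm SP,1}$, and the case $\gamma\ne0$ is $\mathcal P_{\rm SP}\setminus\mathcal P_{\rm SP,1}$.

\begin{defi}
For $p,q\in\mathbb R$ let $a_0:=0$ and, for $k,n\in\mathbb N$,
\[
a_k:=q\,e^{a_{k-1}}-\beta_\lambda,\qquad b_k:=p\,e^{a_{k-1}}-\alpha_\lambda,\qquad
B_n(p,q):=\exp\Big\{a_n\omega_0+\sum_{k=1}^n b_k\Big\}.
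\]
\end{defi}

\begin{thm}\label{basic}
Let $\lambda\in\,]0,1[$ and $\omega_0,n\in\mathbb N$.

\noindent (a) If $\gamma=0$, then with $q:=\beta_\Al^\lambda\beta_\Hy^{1-\lambda}$ and $\rho:=\alpha_\Al/\beta_\Al=\alpha_\Hy/\beta_\Hy$,
\[
H_\lambda(P_{\Al,n}\|P_{\Hy,n})=\exp\Big\{a_n\omega_0+\rho\sum_{k=1}^n a_k\Big\}.
\]
(b) If $\gamma\ne0$ and $p^L+q^Lx\le\varphi(x)\le p^U+q^Ux$ for all $x\in\mathbb N_0$, then
\[
B_n(p^L,q^L)\ <\ H_\lambda(P_{\Al,n}\|P_{\Hy,n})\ \le\ \min\{B_n(p^U,q^U),1\}.
\]
Equality holds on the right if and only if $n=1$ and $\varphi(\omega_0)=\min\{p^U+q^U\omega_0,\,f_\lambda(\omega_0)\}$.
\end{thm}

\begin{proof}
Fix any $p,q$ and put $\Delta(x):=\varphi(x)-p-qx$. The recursions say that
$e^{a_j}\varphi(x)-f_\lambda(x)=a_{j+1}x+b_{j+1}+e^{a_j}\Delta(x)$. Hence
\[
\pi_{f_\Al(x)}(y)^\lambda\,\pi_{f_\Hy(x)}(y)^{1-\lambda}
=e^{-f_\lambda(x)}\frac{\varphi(x)^y}{y!}
=\pi_{e^{a_j}\varphi(x)}(y)\,\exp\big\{a_{j+1}x-a_jy+b_{j+1}+e^{a_j}\Delta(x)\big\}.
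\]
Take $(x,y,j)=(\omega_{k-1},\omega_k,n-k)$ and multiply over $k=1,\dots,n$. The terms $a_{j+1}x-a_jy$ telescope to $a_n\omega_0$. The Poisson factors form the law $Q$ of the chain started at $\omega_0$ whose $k$th step is Poisson with mean $e^{a_{n-k}}\varphi(X_{k-1})$. Summing over all paths gives
\begin{equation}\label{identity}
H_\lambda(P_{\Al,n}\|P_{\Hy,n})=B_n(p,q)\;E_Q\big[e^{S}\big],\qquad S:=\sum_{k=1}^n e^{a_{n-k}}\Delta(X_{k-1}).
\end{equation}

(a) Here $f_\bullet(x)=\beta_\bullet(x+\rho)$. The choice $p=\rho q$ gives $\Delta\equiv0$ and $b_k=\rho a_k$.

(b) Here $\varphi>0$ and $\Delta''=-\lambda(1-\lambda)\gamma^2\varphi/(f_\Al f_\Hy)^2<0$ on $[0,\infty[$. For the lower line, $\Delta\ge0$ on $\mathbb N_0$ and $2\Delta(\omega_0)>\Delta(\omega_0-1)+\Delta(\omega_0+1)\ge0$, so $S>0$. For the upper line, $S\le0$, and the bound is attained exactly when $S=0$ $Q$-almost surely. For $n=1$ this means $\Delta(\omega_0)=0$. For $n\ge2$ it is impossible, because $\Delta$ has at most two zeros while $X_1$ takes every value with positive probability. Finally, $f_\lambda$ is itself an upper line by AM--GM, and $B_n(\alpha_\lambda,\beta_\lambda)=1$.
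\end{proof}

\begin{rem}
Theorem 2.2 of \cite{KS} places further restrictions on the coefficients, which are not needed. It also states the upper bound as strict for all $n$, but the exception above does occur. Take $(\beta_\Al,\beta_\Hy,\alpha_\Al,\alpha_\Hy,\lambda)=(2,1,1,2,\frac12)$ and $\omega_0=n=1$. The coefficients $(p^L,q^L)=(0,0)$ and $(p^U,q^U)=(2,\sqrt2)$ meet all the conditions of \cite{KS}. Yet both laws of $X_1$ are Poisson with mean $3$, so $H_\lambda=1$.
\end{rem}

\section{Hellinger integrals in the diffusion limit}\label{sec3}

Fix $\sigma>0$, $\eta\ge0$ and distinct $\kappa_\Al,\kappa_\Hy\ge0$. For large $m\in\mathbb N$ consider the two GWI with
\begin{equation}\label{scaling}
h:=\frac1{\sigma^2m},\qquad \beta_\bullet=1-\kappa_\bullet h,\qquad \alpha_\bullet=\frac{\eta}{\sigma^2}\,\beta_\bullet,\qquad \omega_0=X_0^{(m)},
\end{equation}
where $X_0^{(m)}/m\to\Xz\in\,]0,\infty[$. For $t\ge0$, let $P^{(m)}_{\bullet,t}$ be their laws up to generation $n=\lfloor\sigma^2mt\rfloor=\lfloor t/h\rfloor$. This is the scaling under which $X_{\lfloor t/h\rfloor}/m$ approximates the Feller diffusion
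\begin{equation}\label{sde}
d\widetilde X_t=(\eta-\kappa_\bullet\widetilde X_t)\,dt+\sigma\sqrt{\widetilde X_t}\,dW_t
\end{equation}
(see \cite[Theorem 5.1]{KS}), although we shall not need this convergence. We use the positive constants
\[
\kappa:=\lambda\kappa_\Al+(1-\lambda)\kappa_\Hy,\qquad
\Lambda:=\sqrt{\lambda\kappa_\Al^2+(1-\lambda)\kappa_\Hy^2},
\]
\[
\delta:=\Lambda-\kappa,\qquad \theta:=\frac{\delta}{2\Lambda}<\frac12,\qquad \mu:=\frac{\Lambda+\kappa}{2}=(1-\theta)\Lambda,
\]
and the functions
\[
z(s):=e^{-\Lambda s},\qquad N(s):=1-\theta+\theta z(s),\qquad u(s):=\delta\Big(1-\frac{z(s)}{N(s)}\Big)\ge0,\qquad s\ge0 .
\]
For a continuous function $w$ on $[0,t]$ put
\[
J_t(w):=\frac1{\sigma^2}\Big(\Xz\,w(t)+\eta\int_0^t w(s)\,ds\Big).
\]
Part (b) of the next theorem contains Theorem 5.3 of \cite{KS}.

\begin{thm}\label{limit}
Let $\lambda\in\,]0,1[$ and $t\ge0$.

\noindent (a) The limit $D_{\lambda,t}:=\lim_{m\to\infty}H_\lambda\big(P^{(m)}_{\Al,t}\|P^{(m)}_{\Hy,t}\big)$ exists, and
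\[
D_{\lambda,t}=e^{-J_t(u)}=N(t)^{-2\eta/\sigma^2}\exp\Big\{-\frac{\Xz u(t)+\eta\delta t}{\sigma^2}\Big\}.
\]
(b) One has $D^L_{\lambda,t}\le D_{\lambda,t}\le D^U_{\lambda,t}$, where
\begin{align*}
D^L_{\lambda,t}&:=\exp\Big\{-\frac{\delta}{\sigma^2}\Big[\Big(\Xz-\frac\eta\Lambda\Big)(1-e^{-\Lambda t})+\eta t\Big]+L^{(1)}(t)\Xz+\frac{\eta}{\sigma^2}L^{(2)}(t)\Big\},\\
D^U_{\lambda,t}&:=\exp\Big\{-\frac{\delta}{\sigma^2}\Big[\Big(\Xz-\frac\eta\mu\Big)(1-e^{-\mu t})+\eta t\Big]-U^{(1)}(t)\Xz-\frac{\eta}{\sigma^2}U^{(2)}(t)\Big\},
\end{align*}
with the correction terms
\begin{align*}
L^{(1)}(t)&:=\frac{\delta^2}{2\sigma^2\Lambda}\,e^{-\Lambda t}(1-e^{-\Lambda t}),&
U^{(1)}(t)&:=\frac{\delta^2}{\sigma^2}\Big[\frac{e^{-\mu t}-e^{-\Lambda t}}{\delta}-\frac{e^{-\mu t}(1-e^{-\Lambda t})}{2\Lambda}\Big],\\
L^{(2)}(t)&:=\frac{\delta^2}{4\Lambda^2}\,(1-e^{-\Lambda t})^2,&
U^{(2)}(t)&:=\frac{\delta^2}{\Lambda}\Big[\frac{1-e^{-(\Lambda+\mu)t}}{2(\Lambda+\mu)}+\frac{e^{-\Lambda t}-e^{-\mu t}}{\delta}\Big].
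\end{align*}
For $t>0$, both inequalities are strict and all four correction terms are positive.
\end{thm}

\begin{rem}
The expression in (a) is the Cox-Ingersoll-Ross formula for
$E\exp\{-\frac{\Lambda^2-\kappa^2}{2\sigma^2}\int_0^t\widetilde X_s\,ds\}$, where $\widetilde X$ solves \eqref{sde} with $\kappa$ in place of $\kappa_\bullet$; see \cite{CIR} and Barczy et al.\ \cite[Theorem 3.1]{BBKP}. This explains the choice of $u$, but the proof does not rely on it.
\end{rem}

\section{Relative entropy and its diffusion limit}\label{sec4}

In the setting of Section \ref{sec2}, put
\[
g:=f_\Al\log\frac{f_\Al}{f_\Hy}-f_\Al+f_\Hy,\qquad
\ell:=\beta_\Al\log\frac{\beta_\Al}{\beta_\Hy}-\beta_\Al+\beta_\Hy,\qquad
G_k:=\sum_{j=0}^{k-1}\beta_\Al^{\,j},
\]
with $\log\frac00:=0$. The following is \cite[Theorem 6.1]{KS}. We leave the geometric sums unevaluated, so that $\beta_\Al=1$ needs no separate formula.

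\begin{thm}\label{ent}
For all $\omega_0,n\in\mathbb N$,
\[
I(P_{\Al,n}\|P_{\Hy,n})\ \le\ n\,g(0)+\ell\,\Big(\omega_0G_n+\alpha_\Al\sum_{k=0}^{n-1}G_k\Big).
\]
If $\gamma=0$, then equality holds and $g(0)=\ell\alpha_\Al/\beta_\Al$.
\end{thm}

Under the scaling \eqref{scaling}, the limits in $m$ and $\lambda$ commute. This is \cite[Theorem 6.6]{KS}.

\begin{thm}\label{entlimit}
Let $K:=\frac12(\kappa_\Al-\kappa_\Hy)^2$ and $w(s):=\int_0^se^{-\kappa_\Al r}\,dr$. For all $t\ge0$,
\begin{align*}
\lim_{m\to\infty}I\big(P^{(m)}_{\Al,t}\|P^{(m)}_{\Hy,t}\big)
&=\lim_{m\to\infty}\lim_{\lambda\nearrow1}I_\lambda\big(P^{(m)}_{\Al,t}\|P^{(m)}_{\Hy,t}\big)
=\lim_{\lambda\nearrow1}\lim_{m\to\infty}I_\lambda\big(P^{(m)}_{\Al,t}\|P^{(m)}_{\Hy,t}\big)\\
&=K J_t(w)=
\begin{cases}
\dfrac{K}{\sigma^2\kappa_\Al}\Big[\Big(\Xz-\dfrac{\eta}{\kappa_\Al}\Big)(1-e^{-\kappa_\Al t})+\eta t\Big],&\kappa_\Al>0,\\[3mm]
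\dfrac{K}{\sigma^2}\Big[\Xz t+\dfrac{\eta t^2}{2}\Big],&\kappa_\Al=0.
\end{cases}
\end{align*}
\end{thm}

\appendix
\section{Proofs}

All $O$-terms refer to $h\to0$ with $t$ and $\lambda$ fixed. They are uniform in $s\in[0,t]$ and in indices $j,k\le n=\lfloor t/h\rfloor$.

\subsection{Proof for Section \ref{sec3}}

\begin{proof}[Proof of Theorem \ref{limit}]
(a) Put $c:=\delta\mu=(\Lambda^2-\kappa^2)/2$. Since $N'=-\delta z/2$, the function $v:=\delta z/N=-2N'/N$ satisfies $v'=-\Lambda v+v^2/2$. For $u=\delta-v$ this gives
\begin{equation}\label{riccati}
u'=c-\kappa u-\tfrac12u^2,\qquad u(0)=0,\qquad \int_0^tu(s)\,ds=\delta t+2\log N(t).
\end{equation}

Theorem \ref{basic}(a) applies with $\rho=\eta/\sigma^2$ and $a_{k+1}=\xi(a_k)$, where $\xi(x):=qe^x-\beta_\lambda$. Here $\beta_\lambda=1-\kappa h$ and $\log q=-\kappa h-\frac12\Lambda^2h^2+O(h^3)$, so $q=1-\kappa h-ch^2+O(h^3)$. By Taylor expansion and \eqref{riccati},
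\[
\xi\big(-hu(s)\big)=-hu(s)-h^2\big(c-\kappa u(s)-\tfrac12u(s)^2\big)+O(h^3)=-hu(s+h)+O(h^3).
\]
Since $0<q\le\beta_\lambda\le1$, the map $\xi$ sends $]-\infty,0]$ into itself and is $1$-Lipschitz there. Hence the error $|a_k+hu(kh)|$, which vanishes at $k=0$, grows by at most $O(h^3)$ per step. It is therefore $O(h^2)$ for all $k\le n$. As $hX_0^{(m)}\to\Xz/\sigma^2$, we obtain
\[
\log H_\lambda\big(P^{(m)}_{\Al,t}\|P^{(m)}_{\Hy,t}\big)
=-hX_0^{(m)}u(nh)-\frac{\eta}{\sigma^2}\,h\sum_{k=1}^nu(kh)+O(h)\ \longrightarrow\ -J_t(u).
\]
The explicit form follows from the integral in \eqref{riccati}.

(b) Because $1-N=\theta(1-z)$, we can write
\[
u=\delta(1-z)-\frac{\delta\theta\,z(1-z)}{N},\qquad\text{where}\quad z^\theta\le N\le1\quad\text{by AM--GM}.
\]
Replace $N$ by $z^\theta$ and by $1$, and use $z^{1-\theta}=e^{-\mu s}$. The result is exactly
\begin{equation}\label{sandwich}
\delta(1-e^{-\mu s})+\sigma^2U^{(1)}(s)\ \le\ u(s)\ \le\ \delta(1-e^{-\Lambda s})-\sigma^2L^{(1)}(s),
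\end{equation}
with strict inequalities for $s>0$.

The functional $e^{-J_t}$ is decreasing, and it maps the left and right sides of \eqref{sandwich} to $D^U_{\lambda,t}$ and $D^L_{\lambda,t}$. Indeed, for $r>0$,
\[
\sigma^2J_t\big(s\mapsto1-e^{-rs}\big)=\Big(\Xz-\frac{\eta}{r}\Big)(1-e^{-rt})+\eta t ,
\]
while $L^{(2)}$ and $U^{(2)}$ vanish at $0$ and, since $\mu=\Lambda-\delta/2$, have the derivatives
\[
\frac{dL^{(2)}}{ds}=\delta\theta z(1-z)=\sigma^2L^{(1)},\qquad
\frac{dU^{(2)}}{ds}=\frac{\delta^2}{\Lambda}\Big[\frac{e^{-\mu s}z}{2}+\frac{\mu e^{-\mu s}-\Lambda z}{\delta}\Big]=\sigma^2U^{(1)} .
\]
This proves the bounds, which are strict for $t>0$ because $\Xz>0$. The positivity claims follow from the last display and $\sigma^2U^{(1)}=\delta e^{-\mu s}(N-z^\theta)$.
\end{proof}

\subsection{Proofs for Section \ref{sec4}}

\begin{proof}[Proof of Theorem \ref{ent}]
The log-likelihood ratio is
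\[
\sum_{k=0}^{n-1}\Big[X_{k+1}\log\frac{f_\Al(X_k)}{f_\Hy(X_k)}-f_\Al(X_k)+f_\Hy(X_k)\Big],
\]
and the function $\log(f_\Al/f_\Hy)$ is bounded. From $E_\Al[X_{k+1}\mid X_k]=f_\Al(X_k)$ we get
\[
E_\Al[X_k]=\omega_0\beta_\Al^k+\alpha_\Al G_k,\qquad I(P_{\Al,n}\|P_{\Hy,n})=\sum_{k=0}^{n-1}E_\Al[g(X_k)].
\]
If $\gamma=0$, then $g(x)=\ell\,(x+\alpha_\Al/\beta_\Al)$. Otherwise $g''=\gamma^2/(f_\Al f_\Hy^2)>0$ and $g(x)/x\to\ell$ as $x\to\infty$, so $g(x)\le g(0)+\ell x$. Inserting this into the last sum proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entlimit}]
The first equality is \eqref{entropy}. Under \eqref{scaling}, Taylor expansion gives $\ell=Kh^2+O(h^3)$ and $\beta_\Al^{\,j}=e^{-\kappa_\Al jh}+O(h)$. Hence $hG_k=w(kh)+O(h)$, and Theorem \ref{ent} yields
\[
I\big(P^{(m)}_{\Al,t}\|P^{(m)}_{\Hy,t}\big)
=\frac{\ell}{h^2}\Big(\frac{\eta\, nh^2}{\sigma^2}+hX_0^{(m)}\cdot hG_n+\alpha_\Al\,h\sum_{k=0}^{n-1}hG_k\Big)\ \longrightarrow\ KJ_t(w).
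\]

For the other order of limits, note that $N-z=(1-\theta)(1-z)$ and $\delta(1-\theta)\Lambda=c=\lambda(1-\lambda)K$. Therefore
\[
\frac{u(s)}{\lambda(1-\lambda)}=\frac{K}{N(s)}\int_0^se^{-\Lambda r}\,dr .
\]
As $\lambda\nearrow1$ we have $\Lambda\to\kappa_\Al$ and $\delta\to0$. Since $e^{-\delta s/2}=z(s)^\theta\le N(s)\le1$, the right-hand side tends to $Kw(s)$ uniformly on $[0,t]$. Thus $J_t(u)/(\lambda(1-\lambda))\to KJ_t(w)$, and Theorem \ref{limit}(a) gives
\[
\lim_{m\to\infty}I_\lambda\big(P^{(m)}_{\Al,t}\|P^{(m)}_{\Hy,t}\big)=\frac{1-e^{-J_t(u)}}{\lambda(1-\lambda)}\ \longrightarrow\ KJ_t(w).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBKP} M. Barczy, M. Ben Alaya, A. Kebaier and G. Pap. Asymptotic properties of maximum likelihood estimator for the growth rate for a jump-type CIR process based on continuous time observations. arXiv:1609.05865 (2016).

\bibitem{CIR} J. C. Cox, J. E. Ingersoll and S. A. Ross. A theory of the term structure of interest rates. \emph{Econometrica} 53 (1985), 385--407.

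\bibitem{Fe} W. Feller. Diffusion processes in genetics. In \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, University of California Press, 1951, 227--246.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 1987.

\bibitem{KS} N. B. Kammerer and W. Stummer. Some distance bounds of branching processes and their diffusion limits. arXiv:1005.3758 (2010).

\bibitem{KS20} N. B. Kammerer and W. Stummer. Some dissimilarity measures of branching processes and optimal decision making in the presence of potential pandemics. \emph{Entropy} 22 (2020), no.~8, 874.

\bibitem{KW} K. Kawazu and S. Watanabe. Branching processes with immigration and related limit theorems. \emph{Theory Probab. Appl.} 16 (1971), 36--54.

\bibitem{Li} Z. Li. Continuous-state branching processes with immigration. arXiv:1901.03521 (2019).

\bibitem{LV} F. Liese and I. Vajda. \emph{Convex Statistical Distances}. Teubner, 1987.

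\bibitem{LL} Yu. N. Linkov and L. A. Lunyova. Large deviation theorems in the hypothesis testing problems for the Galton-Watson processes with immigration. \emph{Theory Stoch. Process.} 2 (1996), 120--132.

\end{thebibliography}

\end{document}
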